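# Between Small and Ultra-Small: Distances in Random Walk Models of Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study typical distances in the size-biased random walk multigraph of Bloem-Reddy and Orbanz. Each step either creates a vertex, with probability $\alpha$, or joins the ends of a walk of length $1+\mathrm{Poisson}(\lambda)$. The expected degrees are those of a preferential attachment graph with power law exponent between 2 and 3, which suggests distances of order $\log\log T$ after $T$ steps. We prove that this fails for small $\lambda$, and determine what happens instead. If $\alpha<2/3$, then for every $\varepsilon>0$ and all sufficiently small fixed $\lambda>0$, typical distances lie between $(\log T)^{\kappa-\varepsilon}$ and $(\log T)^{\kappa+\varepsilon}$, where $\kappa=1-1/\log_2\frac{4-4\alpha}{2-3\alpha}$. This exponent takes every value in $(0,1)$. If $\alpha>2/3$ and $\lambda$ is small, distances are of order $\log T$. The lower bounds rest on a supermartingale of weighted subgraph counts, which controls the dependence between edges.

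## 1. Introduction

We consider the distance between two randomly chosen vertices of a growing network. The network is generated by the size-biased random walk model of Bloem-Reddy and Orbanz [5]. In each step, a vertex is drawn with probability proportional to its degree, and receives one new edge. The other end of that edge is:

- a new vertex, with probability $\alpha$;
- the endpoint of a random walk from the chosen vertex, with probability $1-\alpha$.

The theory in [5] describes this model as a relative of preferential attachment (PA). Whatever the walk length, a vertex born at time $s$ has expected degree of order $(T/s)^{1-\alpha/2}$ at time $T$. Under a condition on self-loops, the degrees follow a power law with exponent $\tau=1+\frac{2}{2-\alpha}$, which lies in $(2,3)$ for $\alpha<1$. As the walk length tends to infinity, the model converges to the PA model of Aiello, Chung and Lu [2]. We ask how far this analogy can be strengthened, and show that for short walks it does not extend to distances.

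*Background.* Standard random graphs with $\tau\in(2,3)$ are *ultra-small*: typical distances on $N$ vertices are of order $\log\log N$. This holds for the configuration model [10]. It also holds for PA graphs with fixed out-degree at least two, where the distance is $(4+o(1))\log\log N/|\log(\tau-2)|$ [7, 9]. It is conjectured in [9] that, across various power law random graphs, $\tau$ determines the leading order of growth.

Short paths exist in these graphs because two hubs connect easily, wherever they are located. In a random walk model, two hubs can connect only through the vertices between them. If those are hubs too, a walk entering one of them rarely leaves in the right direction. On the other hand, every new edge makes a similar edge more likely. The competition between these two effects produces a range of intermediate distance scales, and a phase transition at $\alpha=2/3$, which corresponds to $\tau=5/2$.

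*Article overview.* Section 2 fixes the model. All results concern its size-biased multigraph version, and are stated in Section 3:

- For Poisson walks, we determine the distance exponent in the limit $\lambda\downarrow0$, taken after $T\to\infty$ (Theorem 3.1).
- The lower bounds hold for every walk length distribution with a sufficiently small exponential moment on lengths two and above (Theorem 3.2).
- The upper bounds hold under an explicit condition on the probabilities of lengths one and two (Theorem 3.3).

Section 4 develops the subgraph counts behind the lower bounds. Proofs are collected in Appendix A.

## 2. The size-biased model: Definition

Each edge of a multigraph, including each loop, consists of two opposite **arcs**. An arc $f$ has a tail, a head and a reverse $\bar f$. The degree $d_x$ is the number of arcs with tail $x$. A simple random walk at $x$ follows one of these arcs, chosen uniformly. We denote its transition matrix by $Q$.

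> **Algorithm 1** (The model $\mathbf{RW}_{\rm SB}(\alpha,P)$ of [5]).
> Fix $\alpha\in(0,1)$ and a distribution $P=(p_k)_{k\ge1}$. Let $G_1$ be one edge on two vertices. Obtain $G_{t+1}$ from $G_t$ as follows:
> 1. Draw a vertex $x$ from the **size-biased** distribution $d_x/2t$.
> 2. With probability $\alpha$, join $x$ to a new vertex, born at time $t+1$. Call $x$ its **parent**.
> 3. Otherwise, draw $K\sim P$ and join $x$ to a vertex drawn from $Q^K(x,\cdot)$.

The law of $1+\mathrm{Poisson}(\lambda)$ is denoted $\mathrm{Poisson}_+(\lambda)$. The initial edge and the parent edges form a spanning tree. A vertex counts as its own ancestor and descendant. We write

$$\beta:=1-\frac\alpha2,\qquad \gamma:=1-\alpha,\qquad H(s,t):=\sum_{u=s}^{t-1}\frac1u ,$$

and call $H(s,t)$ the **age** at time $t$ of a vertex born at time $s$.

The size-biased distribution is stationary for $Q$, so both ends of the edge in step 3 are size-biased [5, Lemma 1]. The expected increase of $d_x$ in one step is therefore $\beta d_x/t$.

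The **typical distance** $D_T$ is the graph distance between two independent uniform vertices of $G_T$. The parameters stay fixed as $T\to\infty$, and "whp" means with probability tending to one.

## 3. Distance properties

### 3.1 The distance exponent

Define

$$\kappa(\alpha):=1-\frac{1}{\log_2\frac{4-4\alpha}{2-3\alpha}}\quad\text{for }\alpha<\tfrac23,\qquad\qquad \kappa(\alpha):=1\quad\text{for }\alpha\ge\tfrac23 .\tag{1}$$

On $(0,2/3)$, this function increases continuously from 0 to 1. For example, $\kappa(1/2)=1/2$. We say that $D_T$ is **of order** $\log T$ if both $D_T/\log T$ and its reciprocal are bounded in probability.

**Theorem 3.1** (Poisson walks). *Consider the multigraph model $\mathbf{RW}_{\rm SB}(\alpha,\mathrm{Poisson}_+(\lambda))$.*

*(i) Let $\alpha\le2/3$ and $\varepsilon>0$. There is $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0)$,*

$$(\log T)^{\kappa(\alpha)-\varepsilon}\;\le\; D_T\;\le\;(\log T)^{\kappa(\alpha)+\varepsilon}\qquad\text{whp}.$$

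*(ii) If $\alpha>2/3$ and $\lambda$ is sufficiently small, $D_T$ is of order $\log T$. The same holds for any given $\lambda<\infty$ if $\alpha$ is sufficiently close to 1.*

At $\lambda=0$, walks only duplicate edges. Distances are then tree distances, and Lemma 1 below gives $D_T=(\alpha+o(1))\log T$ whp. For $\alpha<2/3$, an arbitrarily small proportion of longer walks thus lowers the exponent by an amount bounded away from zero.

The following heuristic explains (1). As functions of age, degrees grow at exponential rate $\beta$, and edge multiplicities at rate about $\gamma$. Suppose $x$ and $x''$ become neighbors of $x'$ at age $\sigma$. At age $\sigma'$, walks from $x$ through $x'$ to $x''$ occur at a rate proportional to

$$\exp\big(2\gamma(\sigma'-\sigma)-\beta\sigma'\big).$$

If $2\gamma<\beta$, that is, if $\alpha>2/3$, this rate decays. If $2\gamma>\beta$, it reaches order one at $\sigma'=q\sigma$, where $q=2\gamma/(2\gamma-\beta)$. The number of generations an edge can span thus doubles whenever age is multiplied by $q$. Ages and ancestral lines both have size of order $\log T$, which gives $(\log T)^{1-1/\log_2q}$. The main task is to prove that no other route through the graph creates long edges much faster.

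### 3.2 General walk lengths

The lower bounds assume, for a suitable constant $M$, that

$$(1-\alpha)\sum_{k\ge2}p_kM^{k-1}\le1 .\tag{2}$$

**Theorem 3.2** (Lower bounds). *Consider the multigraph model $\mathbf{RW}_{\rm SB}(\alpha,P)$.*

*(i) For each $\alpha\in(0,1)$ and $\kappa'<\kappa(\alpha)$, there is $M=M(\alpha,\kappa')$ such that (2) implies $D_T\ge(\log T)^{\kappa'}$ whp.*

*(ii) If $\alpha>2/3$ and (2) holds with $M=\big(500/(3\alpha-2)\big)^2$, then $(\log T)/D_T$ is bounded in probability.*

Condition (2) admits distributions supported on the odd integers. These generate bipartite graphs, so the self-loop condition of [5, Theorem 3.3] holds. The lower bounds therefore cover models to which that theorem assigns exactly the Yule–Simon degree law of the PA limit.

**Theorem 3.3** (Upper bounds). *Consider the multigraph model $\mathbf{RW}_{\rm SB}(\alpha,P)$.*

*(i) For every $P$, we have $D_T\le\log T$ whp.*

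*(ii) Suppose $p_2>0$ and $2\gamma p_1>\beta$, and set $q:=2\gamma p_1/(2\gamma p_1-\beta)$. Then*

$$\frac{D_T}{(\log T)^{1-1/\log_2q}\,(\log\log T)^2}\quad\text{is bounded in probability.}$$

### 3.3 Relation to other scale-free models

Intermediate distance scales are known to arise when the degrees are modified. Van der Hofstad and Komjáthy [11] obtain them by truncating the power law in a configuration model. Alves, Ribeiro and Sanchis [3] obtain fractional powers of $\log T$ for the diameter of the Aiello–Chung–Lu model, by letting $\alpha$ decay over time. Distances of order $\log N/\log\log N$ occur at the boundary $\tau=3$ [8]. Holme [12] gives a model designed to have power law degrees and large distances. In Theorem 3.1, the parameters are constant and the expected degrees are those of the PA limit. The fractional exponent comes from the dependence between edges.

Walks have also been used to attach *new* vertices [1, 6]. In those models, no edge is added between existing vertices, so the doubling mechanism above is absent. We know of no earlier result on typical distances in the model of [5].

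## 4. Weighted subgraph counts

A walk can create an edge only along a path that already exists, so it is natural to count paths, weighted by how likely a walk is to follow them. The expected change of such a count involves longer paths, branches and repeated edges. We therefore count a larger class of objects.

### 4.1 Probes

A **probe** $S=(r,E)$ in a multigraph consists of a root vertex $r$ and a possibly empty set $E$ of arcs, such that:

- $E$ contains at most one arc of each edge;
- the tail of each arc in $E$ can be reached from $r$ along arcs of $E$.

Let $n=n(S):=|E|$, and let $V(S)$ be the set of reachable vertices. Then $|V(S)|\le n+1$. For a vertex $x$, let $o_x$ be the number of arcs of $E$ with tail $x$, and set

$$n_x:=o_x+\#\{\text{arcs of $E$ with head }x\},\qquad j_x:=o_x-\mathbb 1\{x=r\}.$$

For $x\in V(S)$ we have $j_x+1\le n_x\le d_x$. Moreover $\sum_xj_x=n-1$, and all $j_x$ are non-negative if $n\ge1$. Given $z>0$, the **weight** of $S$ is

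$$w(S):=z^{n}\,h(S)\,g(S),\qquad h(S):=\prod_xn_x^{\,o_x},\qquad g(S):=\prod_x\frac{\Gamma(d_x-j_x)}{\Gamma(d_x)},$$

with $0^0=1$. The factor $g$ corresponds to choosing the root proportionally to degree, and then sampling arcs without replacement. The factor $h$ compensates for the number of ways in which a walk can re-enter the probe.

We sum weights against test functions $\varphi(S)=\varphi(r,V(S))$. Condition on $G_1,\dots,G_t$, and let $\varphi(r,V)\ge0$ be defined on the rooted vertex sets of $G_t$ and increasing in $V$. If the next step attaches a new vertex $v^*$ to $x$, we require $\varphi$ to be extended so that, whenever $r,x\in V$,

$$\varphi(r,V\cup\{v^*\})\le\Lambda\varphi(r,V),\qquad \varphi(v^*,V\cup\{v^*\})\le\Lambda\varphi(x,V),\qquad\varphi(v^*,\{v^*\})\le\varphi_0 .\tag{3}$$

**Proposition 4.1.** *Let $\delta\in(0,\alpha/2)$ and $\Lambda\ge1$. Set $c:=\alpha/2-\delta$ and $z:=\delta/(200\Lambda)$, and assume (2) with $M=2400\Lambda/\delta^2$. For $\varphi$ as above,*

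$$\mathbb E\Big[\sum_{S\text{ in }G_{t+1}}w(S)\varphi(S)\,\Big|\,G_1,\dots,G_t\Big]\le\varphi_0+\sum_{S\text{ in }G_t}w(S)\varphi(S)\Big(1+\frac{1-c\,(n(S)+1)}t\Big).$$

*Weights are computed in $G_{t+1}$ on the left, and in $G_t$ on the right.*

Thus, each additional vertex a probe must visit lowers the bound on its growth rate by almost $\alpha/2$.

### 4.2 The time needed to create a long edge

Let $\ell\ge2$. Suppose a vertex $v$ born at time $s\ge2$ has successive ancestors $v=v^{(0)},v^{(1)},\dots,v^{(\ell)}$. The **level** of a vertex is the number of $i\in\{0,\dots,\ell-1\}$ for which it is not a descendant of $v^{(i)}$. The **span** of an edge is the difference between the levels of its ends. Let $t_\ell(v)$ be the first time at which an edge of span $\ell$ exists. Such an edge joins a descendant of $v$ to a non-descendant of $v^{(\ell-1)}$.

Fix deterministic bounds $k_u\in\{1,\dots,\ell-1\}$ for $u\ge s$. A set $R$ with $\{0,\ell\}\subseteq R\subseteq\{0,\dots,\ell\}$ is **$u$-admissible** if its consecutive elements differ by at most $k_u$. Set $\Psi_s:=0$ and

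$$\Psi_t(R):=\min\Big\{\sum_{u=s}^{t-1}\frac{|R_u|}u\;:\;R_s\supseteq\dots\supseteq R_{t-1}\supseteq R,\ \text{ each $R_u$ is $u$-admissible}\Big\}.$$

The minimum exists, since the full set is always admissible.

**Proposition 4.2.** *Let $A\ge1$, and assume the hypotheses of Proposition 4.1 with $\Lambda=e^A$. Fix $s$, $\ell$, $(k_u)$ and $\zeta\in\mathbb R$. Consider the event that a vertex $v$ with at least $\ell$ proper ancestors is born at time $s$, that $t:=t_\ell(v)$ is finite, and that*

*(a) every edge of $G_u$ has span at most $k_u$, for $s\le u<t$;*

*(b) $H(s,t)-c\,\Psi_t(\{0,\ell\})\le\zeta$.*

*This event has probability at most $Ce^{\zeta-A\ell}$, where $C$ depends only on $\alpha$, $\delta$ and $A$.*

Lower bounds on the creation times of short edges thus imply lower bounds for longer ones. What remains is the deterministic problem of bounding $\Psi$.

### 4.3 Related work

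Ratios of gamma functions are the standard form of degree martingales in PA graphs; see Móri [13] and [5]. Discarding unlikely shortcuts before taking first moments is the idea behind the lower bounds of Dereich, Mönch and Mörters [7]. Their method bounds the probability of a path by a product over its edges, and Proposition 4.1 takes the place of that bound here. An exponent involving $\log_2$ also arises, from a binary hierarchy of edges, in Biskup's work on long-range percolation [4]. There, edges are independent and the exponent exceeds one.

## 5. Discussion and open questions

For short walks, the size-biased multigraph shares its expected degrees with a PA graph but is not ultra-small. We have not optimized the constant $M$, and the values of $\lambda_0$ obtained from it are very small. Two questions remain open:

*1)* Does $\log D_T/\log\log T$ converge for fixed $\lambda>0$ and $\alpha<2/3$, and does the model become ultra-small at some finite $\lambda$? Theorem 3.1 confines the exponent to an interval that shrinks to $\kappa(\alpha)$ as $\lambda\downarrow0$. Part (ii) shows that no finite $\lambda$ makes the model ultra-small for all $\alpha<1$.

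*2)* What are the distances in the uniform and the simple-graph versions of the model? Our proofs use stationarity of the starting vertex and the growth of parallel edges, so they cover neither.

## Appendix A. Proofs

Throughout, $L:=\log T$, $\omega:=\lceil(\log L)^2\rceil$ and $C_1:=8/\alpha$. Constants $C$ may change between occurrences, and do not depend on $T$, $s$, $\ell$ or $k$. The graph process is defined for all times, including those after $T$.

### A.1 Ancestral lines

Whp, $G_T$ has at least $\alpha T/2$ vertices. The uniform distribution is then at most $4/\alpha$ times the size-biased one. It therefore suffices to prove Theorems 3.2 and 3.3 for two vertices $X,X'$ drawn independently from the size-biased distribution of $G_T$.

Let $v_0,v_1,\dots,v_m=X$ be the ancestors of $X$, with birth times $1=b_0<b_1<\dots<b_m$. For $2\le s\le T$, let $\xi_s$ be the indicator of $s\in\{b_1,\dots,b_m\}$. The **position** of a vertex is the number of $v_1,\dots,v_m$ from which it descends.

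**Lemma 1.** *For every $P$:*

*(a) The $\xi_s$ are independent $\mathrm{Bernoulli}(\alpha/2s)$ variables. In particular, $m/L\to\alpha/2$ in probability.*

*(b) Every event $\mathcal E$ of the graph process satisfies $\mathbb P(\mathcal E,\ \xi_s=1)\le\sqrt{\mathbb P(\mathcal E)}/s$.*

*(c) Whp, the position of $X'$ is at most $\omega$.*

*(d) Whp, $H(b_i,b_j)\le C_1\max\{j-i,\omega\}$ for all $1\le i\le j\le m$.*

*Proof.* (a) Let $X_t$ be the youngest ancestor of $X$ in $G_t$. We show by downward induction that $X_t$ is size-biased given $G_1,\dots,G_t$, and that $(\xi_u)_{u>t}$ is independent of $(G_1,\dots,G_t,X_t)$. This is clear for $t=T$. Suppose it holds for $t$. Given $G_1,\dots,G_{t-1}$, the events $\{X_{t-1}=x,\ \xi_t=1\}$ and $\{X_{t-1}=x,\ \xi_t=0\}$ have probabilities

$$\frac{d_x}{2(t-1)}\cdot\frac{\alpha}{2t}\qquad\text{and}\qquad\frac{d_x}{2t}\Big(1+\frac\beta{t-1}\Big)=\frac{d_x}{2(t-1)}\Big(1-\frac\alpha{2t}\Big).$$

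This proves the claim for $t-1$ and identifies the law of $\xi_t$.

(b) Let $Y_{s,t}$ be the total degree in $G_t$ of the descendants of the vertex born at time $s$, divided by $2t$. Set $Y_{s,t}=0$ if there is no such vertex. The next increment of this total degree lies in $\{0,1,2\}$ and has conditional mean $2Y_{s,t}$. Hence $(Y_{s,t})_{t\ge s}$ is a martingale with $Y_{s,s}\le1/2s$, whose increments have conditional variance at most $Y_{s,t}/(t+1)^2$. It follows that

$$\mathbb E\,Y_{s,T}^2\le\frac1{4s^2}+\frac1{2s^2}\le\frac1{s^2}.$$

Given the graph process, $\xi_s=1$ has probability $Y_{s,T}$. Apply the Cauchy–Schwarz inequality.

(c) The probability that $X$ and $X'$ share an ancestor born after time $\omega$ is at most $\sum_{s>\omega}\mathbb E\,Y_{s,T}^2\le1/\omega$.

(d) Suppose the bound fails for $i,j$. Put $s=b_i$ and $n=\max\{j-i,\omega\}$, and let $t$ be the last time with $H(s,t)\le C_1n$. Then $t<T$, $\xi_s=1$ and $\xi_{s+1}+\dots+\xi_t<n$. For fixed $s$ and $n$, this sum has mean at least $4n-1/4\ge3n$. By Chernoff's bound, the probability of failure is at most

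$$\sum_{s\le T}\sum_{n\ge\omega}\frac{e^{-2n/3}}s=o(1).\qquad\square$$

### A.2 Proof of Proposition 4.1

We use the following rules, in which $n_x$, $j_x$ and $d_x$ denote the values before the change.

- Adding a head at $x$ multiplies $h$ by a factor in $[1,e]$.
- Adding a tail at $x$ multiplies $h$ by a factor in $[n_x+1,\ e(n_x+1)]$.
- Raising $d_x$ by one multiplies $g$ by $1-j_x/d_x$.
- Raising $j_x$ by one multiplies $g$ by $1/(d_x-j_x-1)$.
- Raising both $d_x$ and $j_x$ by one multiplies $g$ by $1/d_x$.

The first two hold because $o_x\le n_x$.

For vertices $x,y$ of $G_t$, add an edge between them, and denote its arc from $x$ to $y$ by $xy$. For a loop, fix one of its two arcs. Let $U(x,y)$ be the sum of $w\varphi$ over the probes of this enlarged graph that contain $xy$. The next lemma lets us shorten a walk by one step.

**Lemma 2.** *For all vertices $x',y$ of $G_t$,*

$$\sum_{f\text{ in }G_t:\ \mathrm{head}(f)=x'}U(\mathrm{tail}(f),y)\;\le\;\frac3z\,d_{x'}\,U(x',y).$$

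*Proof.* A term on the left is indexed by an arc $f$ from some $x$ to $x'$, together with a probe $(r,E+xy)$, where $E$ consists of arcs of $G_t$. The vertex $x$ is reachable from $r$ along $E$.

Put $d'_v:=d_v+\mathbb 1\{v=y\}\le2d_v$. Let $g'(E)$ be the product $g$, computed from $(r,E)$ with the degrees $d'$. By the last rule, the probe has weight

$$z^{|E|+1}\,h(E+xy)\,g'(E)/d'_x .\tag{4}$$

We map each term to a probe counted by $U(x',y)$, with the same root and with a vertex set containing the old one. The value of $\varphi$ then does not decrease. In each of three cases, we bound the ratio of the old weight to the new weight, and the number of preimages.

*Case 1: $E$ contains neither $f$ nor $\bar f$.* The image is $E+f+x'y$. It has one more head and one more tail at $x'$. So $h$ grows by a factor of at least $n^*$, the value of $n_{x'}$ in the image. Also,

$$g'(E)/g'(E+f)=d'_x-j_x-1\le d'_x ,$$

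where $j_x\ge-1$ is computed from $(r,E)$. By (4), the ratio is at most $d'_{x'}/(zn^*)$. A preimage is determined by $f$, which is an arc of the image with head $x'$. There are at most $n^*$ such arcs. This case contributes at most $(2/z)\,d_{x'}U(x',y)$.

*Case 2: $E$ contains $f$ or $\bar f$, and $x'$ is reachable from $r$ along $E$.* The image is $E+x'y$. Let $n^-_v\le d'_v$ count the heads and tails of $E$ at $v$, plus one if $v=y$. By (4), the ratio is at most

$$\frac{e(n_x^-+1)}{n_{x'}^-+1}\cdot\frac{d'_{x'}}{d'_x}\le\frac{2e\,d'_{x'}}{n^-_{x'}+1}.$$

Given the image, there are at most $n^-_{x'}$ choices for $f$. This case contributes at most $4e\,d_{x'}U(x',y)$.

*Case 3: $E$ contains $f$ or $\bar f$, and $x'$ is not reachable from $r$ along $E$.* Then $x'\ne x$ and $\bar f\in E$. The image is $E'+x'y$, where $E':=E-\bar f+f$. A path from $r$ to $x$ in $E$ does not use $\bar f$. Hence $x$, $x'$ and $y$ are reachable in the image, and so are all other vertices of the old probe.

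The two probes have the same numbers $o_v$, and thus the same numbers $j_v\ge0$. One head has moved from $x$ to $x'$, so the ratio of the factors $h$ is at most $e$. One unit of degree has also moved from $x$ to $x'$. Since both objects are probes, $j_x<d'_x$ and $j_{x'}<d'_{x'}$. The ratio of the factors $g$ is therefore

$$\frac{1-j_x/d'_x}{1-j_{x'}/d'_{x'}}\le d'_{x'} .$$

Every path from $r$ to $x'$ in $E'$ uses $f$. So $f$ is the last arc of any shortest such path, and the preimage is unique. This case contributes at most $2e\,d_{x'}U(x',y)$.

Since $2/z+6e\le3/z$, the lemma follows. $\square$

*Proof of Proposition 4.1.* All sums $\sum_S$ below run over the probes of $G_t$, with weights computed in $G_t$. The probes of $G_{t+1}$ fall into three groups.

*Probes already present in $G_t$.* Let $n\ge1$. Put $\epsilon_x:=j_x/d_x\in[0,1)$ and

$$B(S):=\frac12\sum_x\epsilon_xn_x=\sum_{f\in E}\frac{\epsilon_{\mathrm{tail}(f)}+\epsilon_{\mathrm{head}(f)}}2\le n .$$

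A new vertex attached to $x$ multiplies $w(S)$ by $1-\epsilon_x$. A new edge between $x\ne y$ multiplies it by $(1-\epsilon_x)(1-\epsilon_y)$. A loop at $x$ multiplies it by

$$\Big(1-\frac{j_x}{d_x}\Big)\Big(1-\frac{j_x}{d_x+1}\Big)=1-2\epsilon_x+\frac{j_x(j_x+1)}{d_x(d_x+1)} .$$

Since $j_x+1\le n_x$ on $V(S)$, the factor for an edge or loop is at most

$$1-\epsilon_x-\epsilon_y+\frac12\Big(\frac{\epsilon_xn_x}{d_x}+\frac{\epsilon_yn_y}{d_y}\Big).$$

Both ends are size-biased, so the expected factor is at most

$$1+\frac{-\beta(n-1)+\gamma B(S)}t .\tag{5}$$

If $n=0$, the weight is $d_r$, and (5) holds with $B(S):=0$.

*Probes containing a new vertex.* Suppose $v^*$ is attached to $x$, which has probability $\alpha d_x/2t$. There are three kinds of such probes:

- The probe $(v^*,\emptyset)$ has weight 1.
- Adding the arc $xv^*$ to a probe $S$ with $x\in V(S)$ multiplies its weight by at most $ze(n_x+1)/d_x$.
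- Adding the arc $v^*x$ to a probe rooted at $x$, and moving the root to $v^*$, multiplies its weight by at most $ze/d_x$.

We have $\sum_{x\in V(S)}(n_x+1)\le3n+1$. By (3), the expected contribution is at most

$$\varphi_0+\frac{\Lambda ze}{2t}\sum_Sw(S)\varphi(S)\,(3n+2).\tag{6}$$

*Probes using an edge just created by a walk.* Define

$$W_k:=\sum_{x,y}d_xQ^k(x,y)\,U(x,y).$$

By reversibility, the expected contribution of these probes is

$$\gamma\sum_kp_k\sum_{x,y}\frac{d_x}{2t}Q^k(x,y)\big(U(x,y)+U(y,x)\big)=\frac\gamma t\sum_kp_kW_k .$$

Splitting off the first arc of the walk and applying Lemma 2 gives, for $k\ge2$,

$$W_k=\sum_{x',y}Q^{k-1}(x',y)\sum_{f:\ \mathrm{head}(f)=x'}U(\mathrm{tail}(f),y)\le\frac3z\,W_{k-1}.$$

Since $3/(zM)=\delta/4$, condition (2) yields

$$\gamma\sum_kp_kW_k\le(\gamma p_1+\delta/4)\,W_1 .\tag{7}$$

The quantity $W_1$ is obtained by duplicating each edge in turn, and summing $w\varphi$ over the probes that use the copy.

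A probe that uses the copy but not the original arises from some $S$ by replacing an arc, say from $x$ to $y$, with its copy. This multiplies the weight by at most $1-\max\{\epsilon_x,\epsilon_y\}\le1-(\epsilon_x+\epsilon_y)/2$. Such probes contribute at most $\sum_Sw(S)\varphi(S)(n-B(S))$.

Now suppose a probe uses both edges. A spanning tree of the probe directed away from the root omits at least one of them, and that one can be deleted without changing the vertex set. By symmetry between the original and the copy, we may assume that the copy can be deleted, at the cost of a factor 2. The probe then arises from some $S$ by choosing one of its $n$ edges and one of two directions. If the added arc has tail $x$, the weight is multiplied by at most $ze^2(n_x+2)/d_x\le3e^2z$. Since $12e^2<89$, we obtain

$$W_1\le\sum_Sw(S)\varphi(S)\big(n-B(S)+89zn\big).\tag{8}$$

*Conclusion.* Combine (5)–(8), using $\gamma B+\gamma p_1(n-B)\le\gamma n$ and $89z\le1$. The coefficient of $w(S)\varphi(S)/t$ is at most

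$$-\beta(n-1)+\gamma n+89zn+\frac\delta2n+\frac{\Lambda ze}2(3n+2)\;\le\;\beta-\frac\alpha2n+\delta(n+1).$$

The right-hand side equals $1-c(n+1)$. $\square$

### A.3 Proof of Proposition 4.2

The **radius** of a probe is the largest distance in the spanning tree from its root to one of its vertices. Let

$$Z_t:=\sum_{S\text{ in }G_t}w(S)\,e^{A\,\mathrm{radius}(S)} .$$

Proposition 4.1, with $\varphi_0=1$, gives $\mathbb EZ_{t+1}\le1+\big(1+\frac{1-c}t\big)\mathbb EZ_t$. By induction, $\mathbb EZ_t\le\max\{Z_1,1/c\}\,t$.

Let $R(S)$ be the set of levels of the vertices of $S$. For $t\ge s$, define

$$\mathcal M_t:=e^{-H(s,t)}\sum_Sw(S)\,e^{c\Psi_t(R(S))},$$

where the sum runs over the probes of $G_t$ with root at level 0 and with $\ell\in R(S)$. Set $\mathcal M_t:=0$ if no vertex with $\ell$ proper ancestors is born at time $s$.

A probe counted in $\mathcal M_s$ is rooted at $v$. It consists of the arc from $v$ to its parent $x$, and a probe of $G_{s-1}$ with root $x$ and radius at least $\ell-1$. The additional arc multiplies the weight by at most $ze/d_x$. Since the parent is size-biased,

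$$\mathbb E\mathcal M_s\le\frac{ze}{2(s-1)}\,e^{-A(\ell-1)}\,\mathbb EZ_{s-1}\le Ce^{-A\ell}.$$

Suppose every edge of $G_t$ has span at most $k_t$. Probes are connected, so $R(S)$ is $t$-admissible for each probe counted in $\mathcal M_t$. Extending an optimal chain by $R_t:=R(S)$ shows that

$$\Psi_{t+1}(R(S))\le\Psi_t(R(S))+\frac{n(S)+1}t .\tag{9}$$

Let $\varphi(S):=e^{c\Psi_{t+1}(R(S))}$ if the root has level 0 and $\ell\in R(S)$, and let $\varphi(S):=0$ otherwise. This function is increasing in the vertex set. A new vertex has the level of its parent, so (3) holds with $\varphi_0=0$. Proposition 4.1, together with (9) and the inequality $1+x\le e^x$, gives

$$\mathbb E[\mathcal M_{t+1}\mid G_1,\dots,G_t]\le\mathcal M_t .$$

Thus $\mathcal M$, stopped at the first time $u$ at which some span exceeds $k_u$, is a non-negative supermartingale.

On the event in the proposition, this stopping time is $t=t_\ell(v)$. At that time there is an arc from level 0 to level $\ell$, which by itself is a probe of weight $z$. Hence $\mathcal M_t\ge ze^{-\zeta}$ by (b). The maximal inequality completes the proof. $\square$

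### A.4 Proof of Theorem 3.2

*Proof of (ii).* Take $A=1$ and $\delta=(3\alpha-2)/6$, so that $c=1/3$. The stated $M$ exceeds $2400e/\delta^2$. Apply Proposition 4.2 with $k_u=\ell-1$ and $\zeta=0$. Condition (a) holds automatically. Admissible sets have at least three elements, so (b) holds as well. The probability that a vertex $v$ is born at time $s$ and has $t_\ell(v)<\infty$ is therefore at most $Ce^{-\ell}$.

Fix $\ell$. Call $i\in\{\ell,\dots,m\}$ a **barrier** if $t_\ell(v_i)=\infty$. By Lemma 1(b), the expected number of indices in this range that are not barriers is at most $Ce^{-\ell/2}L$. Hence, with probability at least $1-Ce^{-\ell/2}-o(1)$, there are at least $\alpha L/4$ barriers larger than $\omega+\ell$, and $X'$ has position at most $\omega$.

For each such barrier $i$, any path from $X$ to $X'$ has an interior vertex with position strictly between $i-\ell$ and $i$. One vertex serves fewer than $\ell$ barriers. So the distance is at least $\alpha L/(4\ell)$. Since $\ell$ can be taken arbitrarily large, the claim follows. $\square$

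Part (i) requires a bound on $\Psi$. The next lemma shows that repeatedly merging intervals of equal length is essentially optimal.

**Lemma 3.** *Let $a>1$, $\eta\in(0,1)$ and $\eta\ell>1$. Let $F(j)$ be a positive multiple of $j^a$, and put $\theta:=1/(1-2^{1-a})$. Let $k_u$ be the largest integer $j\le\ell-1$ such that*

$$j<\eta\ell\qquad\text{or}\qquad(1-\eta)F(j)\le H(s,u).\tag{10}$$

*If $H(s,t)\ge(1-\eta)F(\ell)$, then*

$$\Psi_t(\{0,\ell\})\ge2H(s,t)+(1-\eta)(1-\eta^{a-1})\,\theta\,F(\ell).$$

*Proof.* Take an admissible chain, and set $R_t:=\{0,\ell\}$. For $0<p<\ell$, let $u_p$ be the first $u\in\{s,\dots,t\}$ with $p\notin R_u$. Call $H(s,u_p)$ the **lifetime** of $p$. Then $\sum_{u<t}|R_u|/u$ equals $2H(s,t)$ plus the sum of all lifetimes.

Delete the interior points of $\{0,\dots,\ell\}$ one at a time, in order of non-decreasing $u_p$. Deleting $p$ merges two gaps into one, say of length $j$, which lies inside a gap of $R_{u_p}$. If $j\ge\eta\ell$, the lifetime of $p$ is at least $(1-\eta)F(j)$. This follows from admissibility if $u_p<t$, and from the hypothesis if $u_p=t$.

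Put $\mu:=F(\eta\ell)/(\eta\ell)$. We claim that, for every gap that occurs, of length $j$, the lifetimes of its interior points sum to at least

$$(1-\eta)\,\theta\,\big(F(j)-\mu j\big).$$

If $j\le\eta\ell$, this quantity is not positive. Otherwise, the gap was formed from gaps of lengths $j_1$ and $j_2$ with $j_1+j_2=j$. By convexity, $F(j_1)+F(j_2)\ge2^{1-a}F(j)$. By induction, the sum is at least

$$(1-\eta)F(j)+(1-\eta)\,\theta\,\big(2^{1-a}F(j)-\mu j\big).$$

Since $1+2^{1-a}\theta=\theta$, this proves the claim. Now take $j=\ell$, and note that $\mu\ell=\eta^{a-1}F(\ell)$. $\square$

*Proof of (i).* We first fix constants. Choose $a>1$ with $\kappa'<1-1/a<\kappa(\alpha)$. By (1), we have $2^{1-a}>(2-3\alpha)/(2-2\alpha)$, which is equivalent to $\frac\alpha2(2+\theta)>1$. Choose $\delta,\eta>0$ so small that $c=\alpha/2-\delta$ satisfies

$$c\,\big(2+(1-\eta)(1-\eta^{a-1})\,\theta\big)\ge1 .\tag{11}$$

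Set

$$F(\ell):=\frac{C_1}{\eta^2}\,\ell\,\Big(\frac\ell\omega\Big)^{a-1},\qquad A:=1+C_1\eta^{-1-a},\qquad M:=\frac{2400\,e^A}{\delta^2}.$$

The constant $M$ depends only on $\alpha$ and $\kappa'$.

For $\ell\ge\omega$, we define an exceptional event $\mathcal E_{s,\ell}$. It requires that a vertex $v$ with at least $\ell$ proper ancestors is born at time $s$, and in addition:

- If $\ell\le\omega/\eta$, it requires $H(s,t_\ell(v))\le F(\ell)$.
- If $\ell>\omega/\eta$, it requires $(1-\eta)F(\ell)\le H(s,t_\ell(v))\le F(\ell)$, and condition (a) of Proposition 4.2 for the bounds $k_u$ of Lemma 3.

In the first case, apply Proposition 4.2 with $k_u=\ell-1$ and $\zeta=F(\ell)\le(A-1)\ell$. In the second case, Lemma 3 and (11) give condition (b) with $\zeta=0$. In both cases, $\mathbb P(\mathcal E_{s,\ell})\le Ce^{-\ell}$. By Lemma 1(b), the probability that some $\mathcal E_{b_i,\ell}$ occurs is at most $CLe^{-\omega/2}=o(1)$.

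Assume from now on that none of these events occurs, that the bounds of Lemma 1(d) hold, and that $T$ is large. We show by induction on $\ell$ that

$$H\big(b_i,t_\ell(v_i)\big)>F(\ell)\qquad\text{for all }\ \omega\le\ell\le i\le m .\tag{12}$$

For $\ell\le\omega/\eta$, this is immediate. Let $\ell>\omega/\eta$ and $s=b_i$. Since $t_\ell(v_i)\ge t_{\ell-1}(v_i)$, the induction hypothesis gives

$$H(s,t_\ell(v_i))>F(\ell-1)\ge(1-\eta)F(\ell).$$

Next we check condition (a). Let $s\le u<t_\ell(v_i)$, and suppose an edge of $G_u$ joins levels $p$ and $p+j$, where $\eta\ell\le j<\ell$. Then $t_j(v_{i-p})\le u$ and $\omega\le j\le i-p$. By the induction hypothesis and Lemma 1(d),

$$H(s,u)=H(b_{i-p},u)-H(b_{i-p},b_i)>F(j)-C_1\ell\ge(1-\eta)F(j).$$

The last step uses $\eta F(j)\ge C_1j/\eta\ge C_1\ell$. So $j$ satisfies (10), and condition (a) holds. Since $\mathcal E_{s,\ell}$ does not occur, (12) follows.

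Finally, suppose an edge of $G_T$ joins positions $i$ and $i-\ell$, with $\ell\ge\omega$. Then $t_\ell(v_i)\le T$, and (12) gives $(\ell/\omega)^a\le F(\ell)<L+1$. Every edge therefore changes position by at most $\omega(L+1)^{1/a}$. By Lemma 1(a) and (c), whp

$$\mathrm{dist}(X,X')\ge\frac{m-\omega}{\omega\,(L+1)^{1/a}}\ge L^{\kappa'} .\qquad\square$$

### A.5 Proof of Theorem 3.3

By Lemma 1(a), both $X$ and $X'$ are whp within distance $(\alpha/2+o(1))L$ of the initial edge. This proves (i).

For (ii), put $\gamma_1:=\gamma p_1$. Since $\gamma_1<\beta$, we have $q>2$. We begin with two growth estimates.

**Lemma 4.** *(a) Given that a vertex is born at time $s$, its degree is at most $e^{\beta H(s,t)+\omega}$ for all $t\ge s$, except with probability at most $e^{-\omega}$.*

*(b) Condition on the process up to time $t_1$, and let $\mu_t$ be the number of edges in $G_t$ between two distinct vertices that are adjacent in $G_{t_1}$. For $t_2\ge t_1$,*

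$$\mathbb P\big(\mu_{t_2}<e^{\gamma_1H(t_1,t_2)-\omega}\big)\le\sqrt\pi\,e^{-\omega/2}.$$

*Proof.* (a) The degree multiplied by $e^{-\beta H(s,t)}$ is a non-negative supermartingale started at 1.

(b) In each step, $\mu_t$ increases by one with conditional probability at least $\gamma_1\mu_t/t$. The function $\psi(\mu):=\Gamma(\mu-\frac12)/\Gamma(\mu)$ satisfies

$$\psi(\mu+1)=\Big(1-\frac1{2\mu}\Big)\psi(\mu)\qquad\text{and}\qquad\mu^{-1/2}\le\psi(\mu)\le\sqrt\pi .$$

Hence $\mathbb E\,\mu_{t_2}^{-1/2}\le\sqrt\pi\,e^{-\gamma_1H(t_1,t_2)/2}$. Apply Markov's inequality. $\square$

*Proof of (ii).* Define ages $\sigma_0:=0$ and

$$\sigma_{k+1}:=1+\frac{2\gamma_1\sigma_k+\beta C_1(2^k+\omega)+4\omega}{2\gamma_1-\beta}.\tag{13}$$

Since $q>2$, we have $q^{k-1}\le\sigma_k\le C\omega q^k$ for $k\ge1$. Let $k^*$ be the largest $k$ with $\sigma_k\le L+1$. Then $q^{k^*}\le q(L+1)$.

For $s\ge2$, let $t(s,\sigma)$ be the first time $t\ge s$ with $H(s,t)\ge\sigma$. At that time, $H(s,t)\le\sigma+\frac12$. Fix $s$ and $k$, and write

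$$t_1:=t(s,\sigma_k),\qquad t_2:=t(s,\sigma_{k+1}-1),\qquad t_3:=t(s,\sigma_{k+1}).$$

Let $\mathcal F_{s,k}$ be the event that a vertex $v$ is born at time $s$, that it has ancestors $v'$ and $v''$ exactly $2^k$ and $2^{k+1}$ generations back, and that:

- $v'$ is adjacent to both $v$ and $v''$ in $G_{t_1}$;
- the degree of $v'$ in $G_{t_3}$ is at most $\bar d:=\exp\big(\beta(\sigma_{k+1}+1+C_1(2^k+\omega))+\omega\big)$;
- $v$ and $v''$ are not adjacent in $G_{t_3}$.

Suppose the first condition holds. By Lemma 4(b), except with probability $2\sqrt\pi e^{-\omega/2}$, both pairs $\{v,v'\}$ and $\{v',v''\}$ have multiplicity at least

$$\bar\mu:=\exp\big(\gamma_1(\sigma_{k+1}-\sigma_k-2)-\omega\big)$$

at time $t_2$. Let $t_2\le t<t_3$. As long as the degree of $v'$ is at most $\bar d$, the next step runs a walk $v,v',v''$ with conditional probability at least

$$\frac{\gamma p_2\,\bar\mu^2}{2t\,\bar d}\ge\frac{e^\omega}{Ct},$$

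by (13). Since $H(t_2,t_3)\ge\frac12$, we obtain

$$\mathbb P(\mathcal F_{s,k})\le2\sqrt\pi\,e^{-\omega/2}+\exp(-e^\omega/C)\le Ce^{-\omega/2}.$$

By Lemma 1(b), whp no event $\mathcal F_{b_i,k}$ with $i\ge1$ and $k\le k^*$ occurs, and all of $v_1,\dots,v_m$ obey the bound in Lemma 4(a). Assume this, together with the bounds of Lemma 1(d). We claim that

$$v_i\ \text{ and }\ v_{i-2^k}\ \text{ are adjacent at time }t(b_i,\sigma_k),\qquad\text{for }k\le k^*\text{ and }2^k\le i\le m.\tag{14}$$

For $k=0$, this is the parent edge. Suppose the claim holds for $k$, and let $i\ge2^{k+1}$. The first condition of $\mathcal F_{b_i,k}$ holds because $t(s,\sigma)$ is non-decreasing in $s$. The second holds by Lemmas 4(a) and 1(d). So the third must fail, which is the claim for $k+1$.

We now construct a path from $X$ to $v_0$ in $G_T$. From $v_i$, jump to $v_{i-2^k}$, where $k$ is maximal subject to $2^k\le i$ and $\sigma_k\le H(b_i,T)$. By (14), this edge exists in $G_T$.

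Let $N_k$ be the number of $i\ge1$ with $H(b_i,T)<\sigma_{k+1}$. By Lemma 1(a), $\mathbb EN_k\le\sigma_{k+1}+1$. A jump of size $2^k$ starts either at an index $i<2^{k+1}$, which happens at most once, or at one of the last $N_k$ indices. The length of the path is therefore at most

$$\sum_{k\le k^*}\big(2+2^{-k}N_k\big).$$

The expectation of this sum is at most $C\omega(q/2)^{k^*}\le C\omega L^{1-1/\log_2q}$. The same bound applies to $X'$, and Markov's inequality completes the proof. $\square$

### A.6 Proof of Theorem 3.1

For $P=\mathrm{Poisson}_+(\lambda)$, the left-hand side of (2) equals

$$(1-\alpha)\,e^{-\lambda}\big(e^{\lambda M}-1\big).$$

For fixed $\alpha$ and $M$, this tends to zero as $\lambda\downarrow0$. For fixed $\lambda$, and $M$ as in Theorem 3.2(ii), it tends to zero as $\alpha\uparrow1$. Theorem 3.2 thus gives all the lower bounds.

For $\alpha\ge2/3$, the upper bound is Theorem 3.3(i). For $\alpha<2/3$, we have $p_1=e^{-\lambda}$ and $p_2>0$, so Theorem 3.3(ii) applies for small $\lambda>0$. As $\lambda\downarrow0$, the constant $q$ tends to $(4-4\alpha)/(2-3\alpha)$, and hence $1-1/\log_2q$ tends to $\kappa(\alpha)$. $\square$
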